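# Arrovian Aggregation and the Topology of Finite Preference Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate Arrow's axioms on restricted domains to the contractibility condition of Chichilnisky and Heal. Let $D$ be a set of strict rankings of $n\ge3$ alternatives that is connected by adjacent swaps. Let $F$ be a unanimous social welfare function that is independent of irrelevant alternatives and takes values in $D$; the last condition is automatic if $D$ is defined by restrictions on triples. We prove that the preference complex of $D$ collapses onto the complex of a subdomain on which $F$ is dictatorial. Anonymity therefore forces contractibility, and Arrow's theorem is the case of a sphere. We then give a finite form of the Chichilnisky–Heal equivalence. An order-convex domain of weak preferences has contractible components if and only if, for some population of at least two agents, it admits a unanimous, anonymous, and face-monotonic rule that returns total indifference only when at least $n$ agents report preferences that can be refined within the domain.

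## 1 Introduction

There are two classical approaches to the question of which restrictions on preferences make fair aggregation possible. For finitely many alternatives, the impossibility theorem of Arrow (1951) led to combinatorial criteria, such as that of Kalai and Muller (1977). For continuous preference spaces, the impossibility theorem of Chichilnisky (1980) led to a topological criterion: a finite CW complex admits a continuous, unanimous, and anonymous rule exactly when its components are contractible (Chichilnisky and Heal 1983; Weinberger 2004). Baryshnikov (1993) traced both impossibility theorems to the same sphere, which suggests that contractibility should also govern restricted domains in Arrow's setting. However, the nerve complex that he used can be non-contractible on a domain with a non-dictatorial rule (Rajsbaum and Raventós-Pujol 2022; see also Example 3.4).

Fang (2026) proposed a different space, the *preference complex*, whose simplices are the weak preferences. Fang proved that a unanimous, anonymous, and face-monotonic rule forces contractible components, and asked about the converse. This leaves two gaps between the finite and continuous theories: face-monotonicity is not one of Arrow's axioms, and the condition is only necessary. Our first theorem addresses the first gap. Write $\Sigma_D$ for the subcomplex generated by a set $D$ of strict rankings, and call a rule *Arrovian* if it is unanimous and independent of irrelevant alternatives.

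**Theorem 3.2.** *Let $D$ be a domain of strict rankings of $n\ge3$ alternatives that is connected by adjacent swaps, and let $F\colon D^m\to D$ be Arrovian. Then $\Sigma_D$ collapses onto $\Sigma_{D^*}$ for a nonempty subdomain $D^*$ on which $F$ is dictatorial. Moreover, either $D^*$ is a single ranking, or the pairs that vary on $D^*$ form a connected graph on all the alternatives.*

Thus all the topology of the domain is carried by a dictatorship. If $F$ is anonymous, then $\Sigma_D$ is contractible, so a solution of Arrow's problem guarantees a solution of Chichilnisky's. On the full domain, $\Sigma_D$ is a sphere and admits no collapse, which is Arrow's theorem. If $D$ is connected and defined by restrictions on triples, every Arrovian rule takes values in $D$.

Contractibility alone does not produce an anonymous Arrovian rule, nor a rule satisfying Fang's axioms (Section 5). It becomes sufficient once society may be totally indifferent at profiles with many ties. Call an agent *undecided* if her preference has a proper refinement in the domain. Call a domain *order-convex* if it contains everything between two of its members in the face order, as every subcomplex does.

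**Theorem 4.3.** *For an order-convex domain $P$ of weak preferences over $n\ge3$ alternatives that excludes total indifference, the following are equivalent.*

1. *Every component of $|\Delta(P)|$ is contractible.*
2. *For some $m\ge2$, there is a unanimous, anonymous, and face-monotonic rule for $m$ agents whose value is in $P$ or is total indifference, and is in $P$ whenever fewer than $n$ agents are undecided.*
3. *For some $\varepsilon>0$ and every $m\ge2$, there is such a rule with "fewer than $n$" replaced by "at most $\varepsilon m$".*

For manifolds, one may count ties instead of undecided agents. The resulting axiom is a common weakening of Arrow's independence and Fang's hypothesis, and it still forces a dictator on the full domain (Proposition 4.4 and Corollary 4.5). Muto and Sato (2016) obtained dictatorship from a different continuity axiom, bounded response.

Several of our methods have precedents. Schnider and Weber (2023) showed that the cubical solution spaces of Horn and 2-SAT formulas have no homology in positive degrees. Theorem 3.2 is in that spirit, but concerns a different space and allows dictators. Its proof borrows absorbing subsets from Barto and Kozik (2012), and the distinction between majority-like and parity-like rules from binary aggregation (Dokow and Holzman 2010). The necessity in Theorem 4.3 adapts the minimal-retract argument of Larose and Zádori (2005) to partially defined rules. The sufficiency discretizes the construction of Chichilnisky and Heal. A similar link between missing reports and connectivity appears in distributed computing (Herlihy et al. 2013).

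Section 2 describes the preference complex in terms of cuts. Section 3 proves the collapse theorem, and Section 4 proves the equivalence. Section 5 treats directly connected domains, single-peaked domains, and the population size needed in Theorem 4.3.

## 2 Cuts and the Preference Complex

In this section, we fix notation and prove two elementary lemmas. Throughout, $\mathcal A$ is a set of $n\ge3$ alternatives, there are $m\ge2$ agents, and domains are nonempty.

The *cuts* of a weak preference $(B_1|\cdots|B_k)$ are the sets $B_1\cup\cdots\cup B_j$ with $1\le j<k$. We identify a weak preference $A$ with its set of cuts, which is a chain of proper nonempty subsets of $\mathcal A$. The face order is then inclusion, and total indifference is $\varnothing$. The number of *ties* of $A$ is $t(A)=n-k$. A *ranking* is a preference without ties, and $\mathcal L$ is the set of rankings.

The preferences other than $\varnothing$ are the simplices of the preference complex $\Sigma$, which triangulates $S^{n-2}$. For $D\subseteq\mathcal L$, let
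$$\Sigma_D=\{A\in\Sigma \mid A\subseteq R\text{ for some }R\in D\}.$$
For $P\subseteq\Sigma$, we write $\Delta(P)$ for the order complex of $P$. If $P$ is a subcomplex, this is its barycentric subdivision.

Two rankings are *adjacent* if they differ on exactly one pair $e$ of alternatives. The members of $e$ are then consecutive in both, and we write the rankings as $R$ and $R^e$. A domain $D\subseteq\mathcal L$ is *connected* if it is connected under adjacency. A pair *varies* on $D$ if both of its orders occur in $D$. Let $G(D)$ be the graph on $\mathcal A$ whose edges are the varying pairs.

**Lemma 2.1.** *If $G(D)$ is disconnected, then the rankings in $D$ have a common cut.*

*Proof.* Let $X$ be the component containing the top alternative of some $R\in D$, and let $c\notin X$. The comparison of $c$ with each member of $X$ is constant on $D$. Hence $c$ cannot lie between the two ends of an edge, since that edge would not vary. As $X$ is connected and contains the top of $R$, the alternative $c$ is below all of $X$ in every ranking of $D$. ∎

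**Definition 2.2.** A social welfare function $F\colon D^m\to\mathcal L$ is *Arrovian* if $F(R,\dots,R)=R$ for all $R\in D$ and the social order of each pair depends only on the agents' orders of that pair. It is *anonymous* if it is invariant under permutations of the agents. It is *dictatorial on* $E\subseteq D$ if there is an agent $d$ with $F(\mathbf R)=R_d$ for all $\mathbf R\in E^m$.

An Arrovian rule adopts every comparison on which all agents agree. It therefore has the following two properties.

- **(A1)** A cut shared by all agents is a cut of the outcome.
- **(A2)** If one agent changes $R$ to $R^e$, the outcome changes at most on $e$.

Write $D|_T$ for the restriction of $D$ to $T\subseteq\mathcal A$. We call $D$ *triple-defined* if it contains every ranking $R$ such that $R|_T\in D|_T$ for all triples $T$. The single-peaked domain and all maximal Condorcet domains are triple-defined.

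**Lemma 2.3.** *Let $D$ be connected and $F\colon D^m\to\mathcal L$ be Arrovian. Then $F(\mathbf R)|_T\in D|_T$ for every profile $\mathbf R$ and triple $T$. In particular, if $D$ is also triple-defined, then $F$ takes values in $D$.*

*Proof.* Suppose the outcome restricts to $xyz\notin D|_T$. Then $D|_T$ is a connected part of the path
$$xzy,\quad zxy,\quad zyx,\quad yzx,\quad yxz.$$
The set $X$ of agents with $x\succ y$ and the set $Y$ of agents with $y\succ z$ are nonempty and disjoint. So $D|_T$ contains one of the first two and one of the last two rankings in the path, and hence the middle three.

Choose a new profile that restricts to $zxy$ on $X$, to $yzx$ on $Y$, and to $zyx$ elsewhere. Independence gives $x\succ y\succ z$ socially, while all agents have $z\succ x$. This is a contradiction. ∎

## 3 Arrovian Aggregation as a Collapse

In this section, we prove the collapse theorem. An *elementary collapse* deletes two simplices $A\subsetneq A'$, where $A'$ is the only simplex properly containing $A$. We write $K\searrow K'$ if a possibly empty sequence of elementary collapses leads from $K$ to $K'$. In that case $|K'|$ is a deformation retract of $|K|$. A complex is *collapsible* if it collapses onto a vertex.

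We begin with an Arrovian rule $E^2\to E$ for two agents, written $R*Q$. On a pair that varies on $E$, the rule is determined by its values at the two profiles where the agents disagree. So it follows the left agent, follows the right agent, or has a *default* order, which it adopts unless both agents oppose it. Let $\operatorname{dep}(R)$ be the set of pairs that have a default and on which $R$ departs from it. Then
$$\operatorname{dep}(R*Q)=\operatorname{dep}(R)\cap\operatorname{dep}(Q).\tag{3.1}$$

**Lemma 3.1.** *Let $E$ be connected and $*\colon E^2\to E$ be Arrovian. Then $E_0=\{R\in E\mid\operatorname{dep}(R)=\varnothing\}$ is nonempty and connected, and $\Sigma_E\searrow\Sigma_{E_0}$.*

*Proof.* Each default occurs in some member of $E$. By (3.1), a product of all members of $E$ therefore lies in $E_0$.

We use induction on $|E|$ and may assume $E\ne E_0$. Choose $M$ maximal among the sets $\operatorname{dep}(R)$, and put
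$$Z=\{R\in E\mid\operatorname{dep}(R)=M\},\qquad E'=E\setminus Z.$$
Then $M\ne\varnothing$ and $E_0\subseteq E'$. By (3.1) and maximality,
$$R*Q\in E'\quad\text{whenever }R\in E'\text{ or }Q\in E'.\tag{3.2}$$

First, we show that $E'$ is connected. Join $Q,Q'\in E'$ by a path $(R_j)$ in $E$. By (A2), the rankings $Q*R_j$ form a walk from $Q$ to $Q*Q'$, and the rankings $R_j*Q'$ form a walk from $Q*Q'$ to $Q'$. Both walks stay in $E'$ by (3.2).

Next, we find one pair that can be swapped throughout $Z$. Since $E$ is connected, there are adjacent rankings $R_0\in Z$ and $R_0^e\in E'$. By maximality, $e\in M$ and $\operatorname{dep}(R_0^e)=M\setminus\{e\}$. For any $R\in Z$, the ranking $R*(R_0^e*R)$ agrees with $R$ on every pair without a default, and its departure set is $M\setminus\{e\}$. It therefore differs from $R$ exactly on $e$. Write $e=\{a,b\}$ with default $a\succ b$. We have shown that
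$$\text{every }R\in Z\text{ ranks }b\text{ immediately above }a,\text{ and }R^e\in E'.\tag{3.3}$$

Third, we match the simplices of $\Sigma_E\setminus\Sigma_{E'}$, which we call *new*. Let $A$ be new, and choose $R\in Z$ with $A\subseteq R$. The only cut of $R$ that is not a cut of $R^e$ is the cut $S$ between $b$ and $a$. Hence $S\in A$, and $S$ is the unique member of $A$ containing $b$ but not $a$. Put
$$S'=\begin{cases}S\cup\{a\},&\text{if }S\cup\{a\}\ne\mathcal A,\\ S\setminus\{b\},&\text{otherwise.}\end{cases}$$
Since $n\ge3$, the set $S'$ is a cut of $R$. Thus $A\cup\{S'\}$ is new.

We claim that $A\setminus\{S'\}$ is also new. Otherwise it is a face of some $Q\in E'$. By (A1) it is then a face of $Q*R$, which lies in $E'$. Since $S$ is a cut of $Q$, we have $e\in\operatorname{dep}(Q)$. Hence $Q*R$ and $Q*R^e$ differ exactly on $e$, so $b$ is immediately above $a$ in $Q*R$. As $S$ is a cut of $Q*R$, so is $S'$. This gives $A\subseteq Q*R$, contradicting that $A$ is new.

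The new simplices are therefore partitioned into pairs $(A,A\cup\{S'\})$ with $S'\notin A$. Delete these pairs in order of decreasing $|A|$. Any simplex $C\supsetneq A$ other than $A\cup\{S'\}$ is new, has the same $S$, and satisfies $C\setminus\{S'\}\supsetneq A$. It has thus been deleted before $A$. So each deletion is an elementary collapse, and $\Sigma_E\searrow\Sigma_{E'}$.

Finally, $E'$ is connected and closed under $*$. A pair with a default that is constant on $E'$ is in its default order there, because $E_0\subseteq E'$. Hence $(E')_0=E_0$, and the induction hypothesis completes the proof. ∎

**Theorem 3.2.** *Let $D\subseteq\mathcal L$ be connected and $F\colon D^m\to D$ be Arrovian. There is a nonempty connected $D^*\subseteq D$ such that $\Sigma_D\searrow\Sigma_{D^*}$ and $F$ is dictatorial on $D^*$. Moreover, either $|D^*|=1$ or $G(D^*)$ is connected.*

*Proof.* Choose $D^*$ minimal among the nonempty connected subdomains that are closed under $F$ and satisfy $\Sigma_D\searrow\Sigma_{D^*}$. If $|D^*|=1$, we are done. Assume $|D^*|>1$. Single rankings are closed under $F$, so minimality gives
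$$\Sigma_{D^*}\text{ does not collapse onto }\Sigma_{\{R\}}\text{ for any }R\in D^*.\tag{3.4}$$

If $G(D^*)$ were disconnected, Lemma 2.1 would give a common cut $S$. Pairing $A$ with $A\cup\{S\}$ would then collapse $\Sigma_{D^*}$ onto any $\Sigma_{\{R\}}$. Hence $G(D^*)$ is connected.

For a coalition $C$, let $R*_CQ$ be the outcome when $C$ reports $R$ and the other agents report $Q$. Apply Lemma 3.1 to $*_C$ on $D^*$. The resulting subdomain is obtained by fixing the order of some pairs, so it is closed under $F$. By minimality it is all of $D^*$, which means that no varying pair has a default.

Thus each edge $e$ of $G(D^*)$ has a family $\mathcal W_e$ of coalitions with the following property: society adopts either order of $e$ exactly when the supporters of that order form a member of $\mathcal W_e$. Exactly one of $C$ and its complement belongs to $\mathcal W_e$.

We claim that $\mathcal W_{ab}=\mathcal W_{bc}$ for any two edges $ab$ and $bc$. Suppose $C\in\mathcal W_{ab}\setminus\mathcal W_{bc}$. Then $R*_CQ$ takes its order of $ab$ from $R$ and its order of $bc$ from $Q$. Both $abc$ and $cba$ therefore occur in $D^*$, so $ac$ is an edge. After exchanging $a$ with $c$ and $C$ with its complement if necessary, we may assume $C\in\mathcal W_{ac}$.

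If some $R\in D^*$ ranked $a$ between $b$ and $c$, the order of $bc$ in $R*_CQ$ would not depend on $Q$. So every ranking in $D^*$ puts $a$ above both $b$ and $c$, or below both. An adjacent swap cannot pass from one case to the other. Since $D^*$ is connected, $ab$ does not vary, a contradiction. This proves the claim. As $G(D^*)$ is connected, all the families $\mathcal W_e$ equal a single family $\mathcal W$.

Now partition the agents into three possibly empty coalitions $C_1,C_2,C_3$. Let $\tau(R_1,R_2,R_3)$ be the outcome when $C_i$ reports $R_i\in D^*$. We show that exactly one $C_i$ lies in $\mathcal W$.

Suppose none does. Then $\tau$ is pairwise majority. For fixed $R_0\in D^*$, the rule $(R,Q)\mapsto\tau(R,Q,R_0)$ is Arrovian, and every varying pair has its order in $R_0$ as a default. Lemma 3.1 gives $\Sigma_{D^*}\searrow\Sigma_{\{R_0\}}$, contrary to (3.4).

Suppose at least two do, say $C_1$ and $C_3$. Let $e$ be an edge of $G(D^*)$, and let $Q\in D^*$. Since $D^*$ is connected, it contains adjacent rankings $R$ and $R^e$, which we name so that $R$ agrees with $Q$ on $e$. Then $\tau(Q,R,R^e)$ agrees with $Q$ away from $e$ and with $R^e$ on $e$. So every varying pair is consecutive in every $Q\in D^*$, and $Q^e\in D^*$. Because $n\ge3$, there are two edges $ab$ and $bc$. Then $b$ lies immediately between $a$ and $c$ in $Q$, so $b$ and $c$ are not consecutive in $Q^{ab}$. This is a contradiction.

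Consequently, for disjoint $C_1$ and $C_2$,
$$\mathbf 1_{\mathcal W}(C_1\cup C_2)=1-\mathbf 1_{\mathcal W}(C_3)=\mathbf 1_{\mathcal W}(C_1)+\mathbf 1_{\mathcal W}(C_2).$$
The grand coalition lies in $\mathcal W$, so $\mathbf 1_{\mathcal W}$ is the point mass at some agent. That agent is a dictator on $D^*$. ∎

**Corollary 3.3.** *Let $D$ be connected and triple-defined, and let $F\colon D^m\to\mathcal L$ be Arrovian.*

1. *If $F$ is anonymous, then $\Sigma_D$ is collapsible.*
2. *If $\Sigma_D$ is not collapsible, then one agent dictates the social order of every edge of a spanning tree of $G(D)$, at every profile in $D^m$.*
3. *If $D=\mathcal L$, then $F$ is dictatorial.*

*Proof.* By Lemma 2.3, Theorem 3.2 applies. An anonymous rule can be dictatorial on $D^*$ only if $|D^*|=1$, and then $\Sigma_{D^*}$ is a simplex. This proves (1). In case (2), $G(D^*)$ is connected, and independence extends the dictatorship over its edges to all profiles. For (3), a triangulated sphere admits no elementary collapse, so $D^*=\mathcal L$. ∎

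Part (1) also holds for anonymous, independent, and weakly Paretian rules whose social preferences have ties. Breaking the ties by a fixed ranking turns such a rule into an anonymous Arrovian one.

The following examples show that both the choice of complex and connectedness matter.

**Example 3.4.** Let $n=3$ and $D=\mathcal L\setminus\{312\}$. Rank each pair as in $123$ unless all agents disagree. The departure sets are $\varnothing$, $\{12\}$, $\{23\}$, $\{12,13\}$, and $\{12,13,23\}$. They are closed under intersection, so this is an anonymous Arrovian rule, and $\Sigma_D$ is indeed an arc. In contrast, Baryshnikov's nerve has a vertex for each ordered pair and a triangle for each ranking in $D$. Its Euler characteristic is $6-11+5=0$, so it is not contractible.

**Example 3.5.** The domain $D=\{2143,\,2134,\,1243,\,1324\}$ is not connected. Its departure sets from $2143$ are $\varnothing$, $\{34\}$, $\{12\}$, and $\{12,23,34\}$. The same construction therefore gives an anonymous Arrovian rule with values in $D$. However, $|\Sigma_D|$ is a connected space with Euler characteristic $6-10+4=0$.

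## 4 A Necessary and Sufficient Condition for Social Aggregation

In this section, we turn to domains $P\subseteq\Sigma$ of weak preferences and find axioms for which contractibility is the exact condition.

**Definition 4.1.** A *partial social welfare function* is a map $F\colon P^m\to P\cup\{\varnothing\}$. It is *unanimous* if $F(A,\dots,A)=A$ for all $A\in P$. It is *face-monotonic* if $\mathbf A\le\mathbf B$ coordinatewise implies $F(\mathbf A)\subseteq F(\mathbf B)$. It is *conclusive* at $\mathbf A$ if $F(\mathbf A)\ne\varnothing$. Agent $i$ is *undecided* if $A_i$ is not maximal in $P$. We consider two axioms.

- **(C)** $F$ is conclusive whenever fewer than $n$ agents are undecided.
- **(C′)** $F$ is conclusive whenever $\sum_i t(A_i)<n$.

The rules of Fang (2026) are the ones that are conclusive everywhere.

We call $P$ *order-convex* if $A\subseteq B\subseteq C$ with $A,C\in P$ implies $B\in P$. We call $P$ *regular* if $|\Delta(P_{>A})|$ is $(t(A)-2)$-connected for every $A\in P$. Here $(-1)$-connected means nonempty, and $(-2)$-connected is no condition.

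Domains closed under refinement are regular, as are the complexes $\Sigma_D$ that are PL manifolds, with or without boundary. In both cases $|\Delta(P_{>A})|$ is a sphere or ball of dimension $t(A)-1$. On every domain (C) implies (C′), because an undecided agent has at least one tie.

The next theorem says that these weak axioms already create a dictator over a hole in the domain.

**Theorem 4.2.** *Suppose $|\Delta(P)|$ is connected and not contractible. There is an order-preserving retraction $r\colon P\to H\subseteq P$ such that $|\Delta(H)|$ is not contractible, the maximal elements of $H$ are maximal in $P$, and the following holds.*

*Let $F$ be a face-monotonic partial social welfare function with $F(A,\dots,A)\supseteq A$ for all $A\in P$. Suppose that $F$ satisfies (C), or that $P$ is regular and $F$ satisfies (C′). Then there is an agent $d$ such that*
$$r(F(\mathbf A))=A_d$$
*whenever $A_d\in H$ and no other agent is undecided.*

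We prove this theorem in Appendix A.

**Theorem 4.3.** *For an order-convex domain $P\subseteq\Sigma$, the following are equivalent.*

1. *Every component of $|\Delta(P)|$ is contractible.*
2. *For some $m\ge2$, there is a unanimous, anonymous, and face-monotonic partial social welfare function satisfying (C).*
3. *There is $\varepsilon>0$ such that, for every $m\ge2$, some unanimous, anonymous, and face-monotonic partial social welfare function is conclusive whenever at most $\varepsilon m$ agents are undecided.*

*If $P$ is regular, then (C) may be replaced by (C′). The implication from (2) to (1) does not require order-convexity.*

*Proof.* Taking $m\ge n/\varepsilon$ shows that (3) implies (2).

Assume (2), in either form, and suppose a component $P_1$ is not contractible. By Lemma A.1, the conclusive profiles in $P_1^m$ form a connected poset. This poset contains the diagonal, so $F$ maps it into $P_1$. We may thus apply Theorem 4.2 to $P_1$.

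Since $\Delta(H)$ is not a cone, $H$ has distinct maximal elements $A$ and $A'$. Let agent $d$ report $A$ and all other agents report $A'$. Then $r\circ F$ takes the value $A$. After exchanging the reports of $d$ and another agent, it takes the value $A'$. This contradicts anonymity and proves (1).

Now assume (1). It suffices to prove (3) for each component and take the least $\varepsilon$. Indeed, refining a preference does not change its component, so we may assign one fixed member of $P$ to all profiles that meet several components. We therefore assume that $|\Delta(P)|$ is contractible.

Let $\operatorname{Prob}(P)$ be the simplex of probability distributions on $P$. For nonempty $X\subseteq P$, put
$$K(X)=\begin{cases}|\Delta(P_{\ge\bigcap X})|,&\text{if }\bigcap X\in P,\\ |\Delta(P)|,&\text{otherwise.}\end{cases}$$
Each $K(X)$ is contractible. By order-convexity, $X\subseteq X'$ implies $K(X)\subseteq K(X')$. Extending over the faces of $\operatorname{Prob}(P)$ in order of dimension, we obtain a continuous map
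$$g\colon\operatorname{Prob}(P)\longrightarrow|\Delta(P)|$$
that sends the point mass at $A$ to the vertex $A$ and satisfies $g(\mu)\in K(\operatorname{supp}\mu)$.

For a profile $\mathbf B$, let $\mu_{\mathbf B}$ be its empirical distribution. The vertices with positive barycentric coordinate at $g(\mu_{\mathbf B})$ form a chain. Let $\Phi(\mathbf B)\in P$ be the largest of them. Define
$$I(\mathbf A)=\bigcap_{\mathbf B\in P^m,\ \mathbf B\ge\mathbf A}\Phi(\mathbf B),\qquad F(\mathbf A)=\begin{cases}I(\mathbf A),&\text{if }I(\mathbf A)\in P,\\ \varnothing,&\text{otherwise.}\end{cases}$$

This rule is anonymous. If $\mathbf A\le\mathbf A'$ and $I(\mathbf A)\in P$, then $I(\mathbf A)\subseteq I(\mathbf A')\subseteq\Phi(\mathbf A')$, so $I(\mathbf A')\in P$. Hence $F$ is face-monotonic.

If $\mathbf B\ge(A,\dots,A)$, then $\bigcap_iB_i$ contains $A$ and lies in $P$, so $\Phi(\mathbf B)\supseteq A$. Since also $\Phi(A,\dots,A)=A$, the rule is unanimous.

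By the Lebesgue number lemma, there is $\varepsilon>0$, independent of $m$, such that $g$ maps every closed ball of total variation radius $\varepsilon$ into the open star of a vertex. Suppose at most $\varepsilon m$ agents are undecided at $\mathbf A$. Only these agents can refine their reports, so all $\mu_{\mathbf B}$ with $\mathbf B\ge\mathbf A$ lie in one such ball. The corresponding vertex $V\in P$ satisfies $V\subseteq\Phi(\mathbf B)$ for all these $\mathbf B$. Thus $V\subseteq I(\mathbf A)\subseteq\Phi(\mathbf A)$, and $F$ is conclusive at $\mathbf A$. ∎

We next show that (C′) is also a weakening of Arrow's independence axiom.

**Proposition 4.4.** *Let $D\subseteq\mathcal L$ be any domain and $F\colon D^m\to D$ be Arrovian. For $\mathbf A\in(\Sigma_D)^m$, put*
$$\overline F(\mathbf A)=\bigcap_{\mathbf R\in D^m,\ \mathbf R\ge\mathbf A}F(\mathbf R).$$
*Then $\overline F$ extends $F$, is face-monotonic, and satisfies $\overline F(A,\dots,A)\supseteq A$ and (C′).*

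*Proof.* The first three claims follow from the definition and (A1). Suppose that $\sum_it(A_i)<n$ and $\overline F(\mathbf A)=\varnothing$. Let $O$ be the set of outcomes in the intersection. By Lemma 2.1, $G(O)$ is connected. By independence, each of its edges lies in an indifference class of some $A_i$.

Form the bipartite incidence graph between the alternatives and the pairs $(i,B)$, where $B$ is an indifference class of $A_i$ with $|B|\ge2$. This graph is connected. Its number of edges minus its number of vertices is $\sum_it(A_i)-n<0$, so it is a tree. In particular, each edge of $G(O)$ lies in exactly one such class.

No class is all of $\mathcal A$, so some two edges $ab$ and $bc$ lie in different classes. These classes share $b$, so they belong to different agents $i$ and $j$. Since the incidence graph is a tree, $ac$ lies in no class, and its order is constant on $O$. On the other hand, the social order of $ab$ depends only on $R_i$, and that of $bc$ only on $R_j$. Both $abc$ and $cba$ therefore occur in $O$, a contradiction. ∎

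**Corollary 4.5.** *Let $F$ be a face-monotonic partial social welfare function on $\Sigma$ that satisfies (C′) and $F(A,\dots,A)\supseteq A$ for all $A$. Then there is an agent $d$ with $F(\mathbf R)=R_d$ for all $\mathbf R\in\mathcal L^m$.*

*Proof.* The domain $\Sigma$ is regular. A proper retract of a sphere is contractible, since its inclusion is null-homotopic. So $H=\Sigma$ in Theorem 4.2. ∎

## 5 Restricted Domains and Applications

### 5.1 Directly Connected Domains

For $n\ge4$, the rankings with a fixed last alternative generate a cone. They leave a triple unrestricted, so they admit no anonymous Arrovian rule. A converse to Corollary 3.3(1) must therefore take subsets of the alternatives into account.

Call $D$ *directly connected* if any two of its rankings are joined by a path in $D$ that swaps no pair twice; compare the non-restoration property of Sato (2013). On such domains, when they are triple-defined, Arrow's problem has an anonymous solution exactly when Chichilnisky's problem has a solution on every subset.

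**Proposition 5.1.** *For a directly connected and triple-defined domain $D$, the following are equivalent.*

1. *There is an anonymous Arrovian rule for some $m\ge2$.*
2. *There is an anonymous Arrovian rule for every $m\ge2$.*
3. *The space $|\Sigma_{D|_{\mathcal B}}|$ is contractible for every $\mathcal B\subseteq\mathcal A$ with $|\mathcal B|\ge3$.*
4. *Each of these spaces admits a continuous, unanimous, and anonymous rule for every $m\ge2$.*

*Proof.* The spaces are connected, so (3) and (4) are equivalent by the theorem of Chichilnisky, Heal, and Weinberger stated in the introduction. Clearly (2) implies (1).

Assume (1). By independence and Lemma 2.3, the rule induces an anonymous Arrovian rule on the connected domain $D|_{\mathcal B}$, with values in that domain. Theorem 3.2 gives (3).

Assume (3). For each triple $T$, the restriction $D|_T$ is a proper connected part of the hexagon of rankings, and hence a path. No pair is swapped twice along this path, because $D|_T$ is directly connected. The majority relation of an odd number of ballots therefore agrees on $T$ with the median ballot along the path, so it is transitive. This proves (2) for odd $m$. For even $m$, add one fixed ballot from $D$. ∎

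### 5.2 The Single-Peaked Domain

By Corollary 3.3, every connected maximal Condorcet domain has a collapsible preference complex. This extends Fang's theorem that the single-peaked complex $\Sigma_{SP}$ is contractible. The simplices of $\Sigma_{SP}$ are the nonempty chains of proper nonempty intervals of $\mathcal A=\{1,\dots,n\}$. On this domain, a rule as in Theorem 4.3 can be written explicitly, and total indifference cannot always be avoided.

**Proposition 5.2.** *For all $n\ge3$ and $m\ge2$, the domain $\Sigma_{SP}$ admits a unanimous, anonymous, and face-monotonic partial social welfare function that is conclusive whenever fewer than half of the agents are undecided. For $n\ge4$ and $m=2$, no unanimous, anonymous, and face-monotonic rule on $\Sigma_{SP}$ is conclusive everywhere.*

*Proof.* Put $X=[1,n-1]$ and $Y=[2,n]$. Let $F(\mathbf A)$ consist of the following cuts:

- every cut shared by all agents;
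- the cut $X$ or $Y$, if more than half of the agents have it;
- the cut $X\cap Y$, if some agent has $X$ and some agent has $Y$.

No agent has both $X$ and $Y$, and a preference that has one of them has all its cuts inside that one. So $F(\mathbf A)$ is a chain of intervals. The three axioms are immediate. Every single-peaked ranking has $X$ or $Y$ as a cut. Hence the second or third clause applies when more than half of the agents report rankings.

For the second statement, identify a preference that has one cut with that cut. Let $S_1=\{2\}$, $S_2=\{3\}$, $T_1=[1,3]$, and $T_2=[2,4]$. Unanimity and face-monotonicity give $F(S_i,T_j)\subseteq\{S_i,T_j\}$.

The profiles $(S_i,T_j)$ and $(T_l,S_k)$ have a common refinement. By anonymity and face-monotonicity, the union of the four outcomes $F(S_i,T_j)$ is therefore a chain. It omits some $S_i$ and some $T_j$, and for these indices $F(S_i,T_j)=\varnothing$. ∎

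### 5.3 The Size of the Population

The population needed in Theorem 4.3 cannot be bounded effectively.

**Proposition 5.3.** *There is no computable function $\beta$ such that every order-convex domain on $n$ alternatives that satisfies condition (2) of Theorem 4.3 does so with some $m\le\beta(n)$.*

*Proof.* Contractibility of finite simplicial complexes is undecidable, as a consequence of a theorem of Novikov (see Tancer 2016). Given a finite connected complex $K$, let $\mathcal A$ consist of its vertices and two further alternatives. Let $P$ consist of the nonempty chains of nonempty faces of $K$. Then $P$ is a subcomplex of $\Sigma$, and $|\Delta(P)|\cong|K|$. By Theorem 4.3, a search through all rules with $2\le m\le\beta(n)$ would decide whether $K$ is contractible. ∎

## Appendix A Proof of Theorem 4.2

We treat both axioms at once by assigning a *weight* $w(A)$ to each $A\in P$. For (C), let $w(A)=0$ if $A$ is maximal and $w(A)=1$ otherwise. For (C′) on a regular domain, let $w(A)=t(A)$.

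In both cases $w$ is order-reversing, vanishes on maximal elements, and is at most $n-2$. Moreover, $|\Delta(P_{>A})|$ is $(w(A)-2)$-connected. The weight of a profile is the sum of the weights of its entries. The axiom then says that $F$ is conclusive at all profiles of weight at most $n-1$.

Topological terms applied to a poset refer to its order complex. We use the standard facts that realization preserves finite products, and that pointwise comparable order-preserving maps are homotopic by a homotopy that fixes every vertex at which they agree.

**Lemma A.1.** *Let $l,k\ge1$, and let $U\subseteq P^l$ be an upward closed set that contains all profiles of weight at most $k$. Then the inclusion $U\to P^l$ induces a bijection on components and an isomorphism on $\pi_j$ for $1\le j<k$.*

*Proof.* Add the missing profiles one at a time, from the top down. Adding $\mathbf A$ attaches a cone over the order complex of $(P^l)_{>\mathbf A}$. This complex is homeomorphic to the join of the complexes $\Delta(P_{>A_i})$ (Quillen 1978, Proposition 1.9).

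The join of a $p$-connected and a $q$-connected complex is $(p+q+2)$-connected. So the base of the cone is $(\sum_iw(A_i)-2)$-connected, and in particular $(k-1)$-connected. Attaching a cone over such a complex produces a $k$-connected pair, which gives the result. ∎

*Proof of Theorem 4.2.* Choose a non-contractible retract $H$ of $P$ of least cardinality, with retraction $r$. For each maximal $A\in H$, choose a maximal element $s(A)\ge A$ of $P$, and let $s$ fix the other elements of $H$. Then $s$ is order-preserving and $rs=\mathrm{id}$. Replacing $H$ by $s(H)$ and $r$ by $sr$, we may assume that the maximal elements of $H$ are maximal in $P$. Every proper retract of $H$ is contractible.

First, we record a rigidity property of the kind found by Stong (1966):
$$\text{an order-preserving map }H\to H\text{ comparable with an automorphism equals it.}\tag{A.1}$$
It suffices to treat a map $u\ge\mathrm{id}$, the case $u\le\mathrm{id}$ being symmetric. Some power $u^k$ with $k\ge1$ is idempotent. It is homotopic to the identity, so its image is a non-contractible retract and equals $H$. Then $\mathrm{id}\le u\le u^k=\mathrm{id}$.

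Next, we find an agent who acts on $H$ by an automorphism. Take a maximal $R\in H$ as base point. The complex $\Delta(H)$ is connected, non-contractible, and of dimension at most $n-2$. By the Hurewicz and Whitehead theorems, $\pi_j(H)$ is nontrivial for some $1\le j\le n-2$.

Let $U$ be the set of conclusive profiles, which is upward closed. Let $\delta\colon H\to U$ be the diagonal map. Let $\iota_i\colon H\to U$ place its argument in position $i$ and $R$ in the other positions. By Lemma A.1, the inclusion induces an isomorphism $\pi_j(U)\cong\pi_j(P)^m$. Hence $\delta_*\gamma=\prod_i(\iota_i)_*\gamma$ for every $\gamma\in\pi_j(H)$.

Put $f_i=rF\iota_i$. These maps fix $R$, as does $rF\delta$, and $rF\delta\ge\mathrm{id}$. Therefore
$$\gamma=(f_1)_*\gamma\cdots(f_m)_*\gamma\qquad\text{for all }\gamma\in\pi_j(H).\tag{A.2}$$

Suppose no $f_i$ is bijective. Then no member of the finite semigroup $\mathcal M$ that they generate is bijective. In any composite of $|\mathcal M|+1$ generators, two initial segments are equal, say $p=pu$ with $u\in\mathcal M$. Then $p=pu^k$ for an idempotent power $u^k$. So the composite factors through a proper retract of $H$ and is trivial on $\pi_j(H)$. Iterating (A.2) $|\mathcal M|+1$ times now shows that every $\gamma$ is trivial, a contradiction. Hence some $f_d$ is bijective. Since $H$ is finite, $f_d$ is an automorphism.

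Finally, we vary the reports of the other agents. Let $U'\subseteq P^{m-1}$ be the set of their profiles of weight at most $1$. It is connected by Lemma A.1. If agent $d$ reports $A\in H$ and the others report $\mathbf B\in U'$, the total weight is at most $n-1$. Thus
$$h_{\mathbf B}(A)=r(F(A,\mathbf B))$$
defines an order-preserving map $H\to H$. Comparable profiles $\mathbf B$ give comparable maps. By (A.1) and the connectedness of $U'$, we have $h_{\mathbf B}=f_d$ for all $\mathbf B\in U'$.

Given $A\in H$, let all other agents report one maximal element above $A$. This gives
$$f_d(A)\ge r(F(A,\dots,A))\ge A.$$
By (A.1), $f_d=\mathrm{id}$. Every profile in which none of the other agents is undecided belongs to $U'$, so the theorem follows. ∎
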